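# Online Correction of Approximate Functions and Gradients: An Equivalent Smooth Problem for Every Relative Gradient Error Below One

Claude

*Autonomous unpublished manuscript*

## Abstract

Pironneau and Polak [12] showed that a descent method can solve an optimal control problem from approximate values and gradients, provided a master algorithm adjusts the mesh size and the number of solver iterations. The numbers so computed need not be the values and gradients of any one smooth function. Hence the convergence theory of standard optimization algorithms does not apply to them.

We show that these numbers can be corrected, as they are produced, so that it does. Let $f$ be a function on a Hilbert space, not necessarily convex, whose gradient has a known Lipschitz constant $L$, and let $0<\alpha<\alpha'<1$. Suppose that gradients can be computed with relative error $\alpha$, and values with an error that is a small fixed multiple of $\|\nabla f\|^2/L$. Our procedure answers any finite or infinite sequence of queries, using one gradient evaluation and a bounded number of function evaluations per query. Its answers are the exact values and gradients of a single function $F$, which has a $CL$-Lipschitz gradient and satisfies $\|\nabla F-\nabla f\|\le\alpha'\|\nabla f\|$ everywhere. The functions $F$ and $f$ have the same stationary points, local minimizers and infimum. All constants depend only on $\alpha$ and $\alpha'$.

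Consequently, deterministic first-order algorithms for smooth nonconvex minimization can be run without restarts while the precision changes, and they keep their guarantees, with $CL$ in place of $L$. The procedure stores its past answers and solves finite dimensional convex programs built from them. In infinite dimensions, no deterministic procedure can allow $\alpha=1$, achieve $\alpha'<\alpha$, or always preserve both convexity and the minimizers.

## 1 Introduction

The theory of consistent approximations [13] treats an infinite dimensional problem

$$(\mathbf P)\qquad \min_{v\in V} f(v)\tag{1}$$

by applying a nonlinear programming algorithm to discretized costs $f_h$ on finer and finer meshes. It was pointed out in [12] that in optimal control even $f_h$ and its gradient may be out of reach.

To see why, suppose that $f(v)$ depends on the solution of a differential equation, and $\nabla f(v)$ on the solution of an adjoint equation. After discretization, both are solved by $N$ iterations of a method such as Gauss-Seidel or Schwarz. This yields a number $f_{h,N}(v)$ and a vector $g_{h,N}(v)$. In general the vector is not the gradient of $f_{h,N}$, and both change whenever $h$ or $N$ does. A line search may then fail to terminate. An algorithm with memory, such as a conjugate gradient method, combines data that belong to different problems.

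The remedy in [12] is a master algorithm for iteration maps that have a uniform descent property, with steepest descent as the example. Much of the other work on inexact gradients also proceeds one method at a time. There are analyses of gradient descent [14], trust region methods [6], accelerated methods [7] and a modified BFGS method [15]; see [4] for a survey of error models.

The closest work to ours is that of Kerger, Molinaro, Jiang and Basu [8], to whom we owe the idea of altering inexact answers online so that they become exact for a nearby function. They consider convex functions on $\mathbb R^d$, a uniform error level $\eta$ and $T$ queries. They lose a term of order $\eta T$ in the objective. In the smooth case they also multiply the Lipschitz constant of the gradient by a factor of order $\sqrt{dT}$. For problem (1), both $d$ and $T$ are infinite. Moreover, a nearby function is not enough, because the large errors made on the first meshes must not displace the solutions at all.

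We prove that if $\nabla f$ is $L$-Lipschitz, then gradients of any fixed relative error $\alpha<1$, together with sufficiently accurate values, can be turned into the exact data of one function $F$ such that

$$\|\nabla F(y)-\nabla f(y)\|\le\alpha'\|\nabla f(y)\|\qquad\forall y\in V.\tag{2}$$

Here $\alpha'$ is any number in $(\alpha,1)$. Neither the Lipschitz constant of $\nabla F$ nor the precision required depends on the dimension, on the number of queries, or on the distances between them.

Section 2 contains the correction procedure and the main theorem. Section 3 combines the procedure with the control of $h$ and $N$, assuming computable error bounds, and Section 4 verifies the hypotheses for a control problem. Section 5 shows that several features of the result cannot be improved.

## 2 A Correction Algorithm Model

We allow the gradient error to vary from point to point. Relative errors will be a special case.

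**Assumption 1.**

(i) $V$ is a real Hilbert space, and $f:V\to\mathbb R$ has an $L$-Lipschitz gradient, with $L>0$.

(ii) There are an $L$-Lipschitz function $\sigma:V\to[0,\infty)$ and a constant $\Gamma\ge1$ such that a *gradient call* at $x$ returns $g\in V$ and $s\ge0$ with

$$\|g-\nabla f(x)\|\le\sigma(x),\qquad s\le\sigma(x)\le\Gamma s.\tag{3}$$

(iii) A *value call* at $x$ with accuracy $\delta\ge0$ returns a number within $\delta$ of $f(x)$. ◇

The constants $L$ and $\Gamma$ are known, but $\sigma$ need not be. Within these bounds the errors are arbitrary, and queries may depend on earlier answers.

### 2.1 Compatible Jets

Fix $M>L$. A *jet* is a triple $J=(x,c,p)\in V\times\mathbb R\times V$, consisting of a base point, a value and a slope. We define

$$J^\pm(z)=c+\langle p,z-x\rangle\pm\frac M2\|z-x\|^2,\qquad D(I,J)=\inf_{z\in V}\,[I^+(z)-J^-(z)].\tag{4}$$

A family of jets is *compatible* if $D(I,J)\ge0$ for all members $I,J$. Note that $D(J,J)=0$.

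Dividing all values and slopes by $M$ divides $D$ by $M$ and reduces matters to the case $M=1$. In that case we use the coordinates

$$a=x-p,\quad b=x+p,\quad \xi=2c-\|p\|^2+\tfrac12\|a\|^2,\quad \chi=-2c-\|p\|^2+\tfrac12\|b\|^2.\tag{5}$$

Jets correspond bijectively to quadruples $(a,b,\xi,\chi)$ with $\xi+\chi=\langle a,b\rangle$. Completing squares gives

$$\begin{aligned}2J^+(z)+\|z\|^2&=\xi+\tfrac12\|a-2z\|^2,\\ 2J^-(z)+\|z\|^2&=\min_w\{\langle w,b\rangle-\chi+\tfrac12\|w-2z\|^2\},\end{aligned}\tag{6}$$

and

$$2D(I,J)=\xi_I+\chi_J-\langle a_I,b_J\rangle.\tag{7}$$

The first lemma is known. It is a form of Ilmanen's insertion lemma (see [5]) and of the extension theorem of Wells [16] and Le Gruyer [10]; see also [2]. We include a short proof.

**Lemma 1** *Let $\mathcal I$ and $\mathcal J$ be nonempty families of jets with $D(I,J)\ge0$ for all $I\in\mathcal I$, $J\in\mathcal J$. Then there is a function $F$ with $M$-Lipschitz gradient such that $J^-\le F\le I^+$ for all $I\in\mathcal I$, $J\in\mathcal J$.*

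**Proof.** Take $M=1$ and let $H(w)=\sup_{J\in\mathcal J}\{\langle w,b_J\rangle-\chi_J\}$. By (7), $H(a_I)\le\xi_I$ for all $I\in\mathcal I$. Hence $H$ is proper, convex and lower semicontinuous. Define $F$ by

$$2F(z)+\|z\|^2=\min_w\{H(w)+\tfrac12\|w-2z\|^2\}.$$

The required inequalities follow from (6).

Let $P$ be the proximal map of $H$. The Moreau envelope of $H$ is differentiable with gradient $\mathrm{Id}-P$, and $\mathrm{Id}-2P$ is nonexpansive [3]. Therefore $\nabla F(z)=\frac12(\mathrm{Id}-2P)(2z)$ is 1-Lipschitz. ◇

The next lemma is what prevents errors from accumulating. It produces an answer that is compatible with the past. Measured against any test jet, this answer is no worse than the worst among the past answers and one translate $J'$ of the new data.

**Lemma 2** *Let $J_i=(x_i,c_i,p_i)$, $1\le i\le k$, be compatible, where $k\ge0$. Let $J_0=(x,c,g)$ be any jet, and let $\zeta$ be the largest of the numbers $0$, $-D(J_i,J_0)$ and $-D(J_0,J_i)$. Then there are a jet $J$ based at $x$ and a vector $d$ such that, with*

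$$J'=(x+d,\ c+\langle g,d\rangle,\ g),\tag{8}$$

*the following hold.*

(a) *The jets $J_1,\dots,J_k,J$ are compatible.*

(b) *For every jet $T$,*

$$D(J,T)\ge\min_{I\in\{J',J_1,\dots,J_k\}}D(I,T),\qquad D(T,J)\ge\min_{I\in\{J',J_1,\dots,J_k\}}D(T,I).$$

(c) *$\|d\|\le5\sqrt{\zeta/M}$, and $J=J_0$ if $\zeta=0$.*

(d) *The vector $d$ and the slope of $J$ lie in the span of $x$, $g$, the $x_i$ and the $p_i$.*

**Proof.** The quantity $D$ is unchanged if we translate all base points, or subtract one affine function from all jets. So we may assume that $M=1$ and $J_0=(0,0,0)$. By (7),

$$\xi_i\ge-2\zeta,\qquad\chi_i\ge-2\zeta.\tag{9}$$

The jet $J'$ has coordinates $a'=b'=d$ and $\xi'=\chi'=\frac12\|d\|^2$.

On the finite dimensional space $W$ spanned by the $a_i$ and $b_i$, define

$$\begin{aligned}\Phi(q)&=\max\{\tfrac12\|q\|^2,\ \max_i(\langle a_i,q\rangle-\xi_i)\},\\ \Psi(w)&=\max_{q\in W}\{\langle w,q\rangle-\Phi(q)\},\\ H(w)&=\max\{\Psi(w),\ \max_i(\langle w,b_i\rangle-\chi_i)\}.\end{aligned}\tag{10}$$

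These functions are finite and convex. Let $J$ be the jet with coordinates

$$a=\arg\min_{w\in W}\{H(w)+\tfrac12\|w\|^2\},\quad b=-a,\quad\xi=H(a),\quad\chi=\langle a,b\rangle-H(a).\tag{11}$$

It is based at $(a+b)/2=0$, and $b\in\partial H(a)$.

By the rule for the subdifferential of a maximum, there are $d\in\partial\Psi(a)$ and convex weights $\omega_0,\dots,\omega_k$, carried by the pieces of $H$ active at $a$, such that

$$b=\omega_0d+\sum_i\omega_ib_i.\tag{12}$$

(If $\omega_0=0$, take any $d\in\partial\Psi(a)$.) Since $\Phi$ and $\Psi$ are conjugate, $a\in\partial\Phi(d)$ and $\Psi(a)+\Phi(d)=\langle a,d\rangle$. So there are convex weights $\theta_0,\dots,\theta_k$, carried by the pieces of $\Phi$ active at $d$, such that

$$a=\theta_0d+\sum_i\theta_ia_i.\tag{13}$$

Writing $\Phi(d)$ and $H(a)$ as the weighted means of their active pieces, we obtain

$$\xi\ge\Psi(a)=\langle a,d\rangle-\Phi(d)=\theta_0\xi'+\sum_i\theta_i\xi_i,\tag{14}$$

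$$\chi=\omega_0\Phi(d)+\sum_i\omega_i\chi_i\ge\omega_0\chi'+\sum_i\omega_i\chi_i.\tag{15}$$

*(a)* We have $\xi=H(a)\ge\langle a,b_i\rangle-\chi_i$, so $D(J,J_i)\ge0$. Next, $\Psi(a_i)\le\xi_i$ by (10). As the $J_i$ are compatible, it follows that $H(a_i)\le\xi_i$. Since $b\in\partial H(a)$, we get $\langle a_i,b\rangle-\chi\le H(a_i)\le\xi_i$, so $D(J_i,J)\ge0$.

*(b)* The right side of (7) is affine in $(a_I,\xi_I)$ and increasing in $\xi_I$. Thus (13) and (14) give the first inequality. In the same way, (12) and (15) give the second.

*(c)* By (9), (14) and (15), each of $\xi$, $\Psi(a)$, $\chi$ is at least $-2\zeta$. Since $\xi+\chi=-\|a\|^2$, we have $\|a\|\le2\sqrt\zeta$. Hence

$$\tfrac12\|d\|^2\le\Phi(d)=\langle a,d\rangle-\Psi(a)\le2\sqrt\zeta\,\|d\|+2\zeta,$$

which gives $\|d\|\le(2+2\sqrt2)\sqrt\zeta\le5\sqrt\zeta$. If $\zeta=0$, then $a=b=0$ and $\xi=\chi=0$, so $J=J_0$.

*(d)* This holds because $a,b,d\in W$. ◇

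### 2.2 Admissible Jets

Let $m=M-L$, and let $T_y=(y,f(y),\nabla f(y))$ denote the true jet at $y$. Fix a $\lambda$-Lipschitz function $\rho:V\to[0,\infty)$. We call a jet $J$ *admissible* if

$$\min\{D(J,T_y),\,D(T_y,J)\}\ge-\frac{\rho(y)^2}{2m}\qquad\forall y\in V.\tag{16}$$

By Lemma 2(b), $J$ is admissible whenever $J',J_1,\dots,J_k$ are. We measure the error of a jet $J=(x,c,p)$ by

$$S(J)=\big(\|p-\nabla f(x)\|^2+2m\,|c-f(x)|\big)^{1/2}.\tag{17}$$

**Lemma 3** *Let $J=(x,c,p)$, $S=S(J)$ and $e_1=\|p-\nabla f(x)\|$.*

(a) *If $(1+3\lambda/m)S\le\rho(x)$, then $J$ is admissible.*

(b) *If $I$ is admissible, then*

$$\min\{D(I,J),D(J,I)\}\ge-\frac{S^2+(\rho(x)+\lambda e_1/m)^2}{2m}.$$

**Proof.** Changing the signs of $f$ and of all values and slopes exchanges the arguments of $D$. So in each part it suffices to bound one of the two terms. Let $e_0=|c-f(x)|$. Since $\nabla f$ is $L$-Lipschitz,

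$$\begin{aligned}J^-(z)-f(z)&\le e_0+\langle p-\nabla f(x),z-x\rangle-\tfrac m2\|z-x\|^2,\\ T_y^+(z)-f(z)&\ge\tfrac m2\|z-y\|^2.\end{aligned}\tag{18}$$

*(a)* Let $r=\|y-x\|$. Subtracting the first line of (18) from the second and minimizing over $z$, we get

$$D(T_y,J)\ge-e_0-\frac{e_1r}2+\frac{mr^2}4-\frac{e_1^2}{4m}=-\frac1{2m}\Big[S^2-\tfrac12(mr-e_1)^2\Big].$$

If $mr\ge3S$, the right side is nonnegative, because $e_1\le S$. Otherwise $\rho(y)\ge\rho(x)-3\lambda S/m\ge S$, and the right side is at least $-\rho(y)^2/(2m)$.

*(b)* The contraction $y\mapsto x+(p-\nabla f(y))/M$ has a fixed point $y$. From $M\|y-x\|\le e_1+L\|y-x\|$ we get $\|y-x\|\le e_1/m$.

The functions $J^-$ and $T_y^-$ have the same gradient. Hence they differ by the constant $J^-(y)-f(y)$, which is at most $S^2/(2m)$ by (18). Therefore

$$D(I,J)\ge D(I,T_y)-\frac{S^2}{2m}\ge-\frac{\rho(y)^2+S^2}{2m},$$

and $\rho(y)\le\rho(x)+\lambda e_1/m$. ◇

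**Lemma 4** *Let $J_t=(x_t,c_t,p_t)$ be a finite or infinite compatible family of admissible jets. Then there is a function $F$ with $M$-Lipschitz gradient such that $F(x_t)=c_t$ and $\nabla F(x_t)=p_t$ for all $t$, and, on all of $V$,*

$$|F-f|\le\frac{\rho^2}{2m},\qquad\|\nabla F-\nabla f\|\le\frac12\Big[\Big(1+\frac\lambda m\Big)^2+1+\frac{2L}m\Big]\rho.\tag{19}$$

**Proof.** Let $\mathcal I$ consist of the $J_t$ and of all the $T_y$ with their values raised by $\rho(y)^2/(2m)$. Let $\mathcal J$ consist of the $J_t$ and of all the $T_y$ with their values lowered by the same amount. The hypothesis of Lemma 1 follows from compatibility, from (16), and from the inequalities $T_y^-\le f\le T_{y'}^+$.

The resulting $F$ satisfies $J_t^-\le F\le J_t^+$, so it has the jet $J_t$ at $x_t$. Evaluating at $y$ the bounds that come from $T_y$ gives the first inequality in (19).

The function $e=F-f$ has an $(M+L)$-Lipschitz gradient. So for a unit vector $w$ and $r>0$,

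$$\begin{aligned}2r\langle\nabla e(y),w\rangle&\le e(y+rw)-e(y-rw)+(M+L)r^2\\&\le\frac{(\rho(y)+\lambda r)^2}m+(m+2L)r^2.\end{aligned}$$

Take $r=\rho(y)/m$ if $\rho(y)>0$, and let $r\to0$ otherwise. ◇

### 2.3 The Algorithm Model

It remains to make $J'$ admissible. Its value is extrapolated with an inexact slope, so we check it by a value call. A failed check reveals a direction in which the slope is wrong, and a projection of Kaczmarz type removes that part of the error.

**Correction Algorithm Model:** Answers the query $x_t$.

**Parameters.** $\varepsilon\in(0,1]$, $M=800\,\Gamma^2L/\varepsilon$.

**Data.** The query $x=x_t$ and the earlier answers $J_1,\dots,J_{t-1}$.

**Step 0.** Obtain $(g,s)$ from a gradient call at $x$.

**Step 1.** Set $\tau=\varepsilon s^2/(4M)$ and $\delta=\tau/16$. Obtain $c$ from a value call at $x$ with accuracy $\delta$.

**Step 2.** Compute $J$ and $d$ as in Lemma 2, with $J_0=(x,c,g)$.

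**Step 3.** Obtain $c'$ from a value call at $x+d$ with accuracy $\delta$, and set

$$r=c'-c-\langle g,d\rangle.\tag{20}$$

**Step 4.** If $|r|>\tau$, replace $g$ by $g+rd/\|d\|^2$ and go to **Step 2**.

Else, return $J_t=(x_t,c_t,p_t):=J$. ◇

**Theorem 1** *Suppose that Assumption 1 holds. The Correction Algorithm Model answers each query with one gradient call and at most $1600\,\Gamma^4/\varepsilon^2$ value calls. For every finite or infinite sequence of queries, there is a function $F$ with $M$-Lipschitz gradient such that $F(x_t)=c_t$ and $\nabla F(x_t)=p_t$ for all $t$, and*

$$\|\nabla F(y)-\nabla f(y)\|\le(1+\varepsilon)\sigma(y),\qquad|F(y)-f(y)|\le\frac{2\sigma(y)^2}M\qquad\forall y\in V.\tag{21}$$

**Proof.** Take $\rho=(1+\varepsilon/2)\sigma$ and $\lambda=3L/2$. Note that $L/M\le\varepsilon/800$ and $L/m\le\varepsilon/799$. We show by induction that the answers are compatible and admissible. Assume this for $J_1,\dots,J_{t-1}$, and write $\sigma$ for $\sigma(x)$.

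*(i) The vector $d$ is short.* Consider a pass through Step 2 at which $e=\nabla f(x)-g$ satisfies $\|e\|\le\sigma$. By (3), the first pass is of this kind. Then $S(J_0)^2\le\sigma^2+2M\delta\le\frac{33}{32}\sigma^2$, and Lemma 3(b) gives

$$\zeta\le\frac{\frac{33}{32}+1.51^2}{2m}\,\sigma^2\le\frac{1.7\,\sigma^2}M.$$

By Lemma 2(c),

$$\|d\|\le7\sigma/M,\qquad\text{and so}\qquad L\|d\|\le\varepsilon\sigma/100.\tag{22}$$

Consequently $r=\langle e,d\rangle+\nu$, where, because $\sigma\le\Gamma s$,

$$|\nu|\le2\delta+\frac L2\|d\|^2\le\frac\tau8+\frac{49}{400}\tau\le\frac\tau4.\tag{23}$$

*(ii) The loop ends.* Suppose that $|r|>\tau$. Then $d\ne0$ by (23), and hence $\sigma>0$. The new slope error $e_+=e-rd/\|d\|^2$ satisfies

$$\|e_+\|^2=\|e\|^2-\frac{r^2-2r\nu}{\|d\|^2}\le\|e\|^2-\frac{\tau^2}{2\|d\|^2}\le\|e\|^2-\frac{\varepsilon^2\sigma^2}{1568\,\Gamma^4}.\tag{24}$$

Thus $\|e\|\le\sigma$ at every pass, and at most $1568\,\Gamma^4/\varepsilon^2$ checks fail. Counting also Step 1 and the last pass, we obtain the bound on the number of value calls.

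*(iii) The answer is admissible.* At the last pass, the value of $J'$ is within $\tau+\delta$ of $f(x+d)$. Its slope is within $\sigma+L\|d\|$ of $\nabla f(x+d)$. Hence

$$S(J')^2\le(1+0.01\varepsilon)^2\sigma^2+\tfrac{17}{32}\varepsilon\sigma^2\le(1+0.28\varepsilon)^2\sigma^2.$$

Since $3\lambda/m\le0.01\varepsilon$, it follows from (22) that

$$(1+3\lambda/m)S(J')\le(1+0.3\varepsilon)\sigma\le(1+\tfrac\varepsilon2)(1-0.01\varepsilon)\sigma\le\rho(x+d).$$

So $J'$ is admissible by Lemma 3(a). By Lemma 2(a) and (b), $J_t$ is admissible and compatible with the earlier answers. This completes the induction.

Finally, apply Lemma 4 to the whole sequence of answers. The factor multiplying $\rho$ in (19) is at most $1+3L/m\le1+\varepsilon/200$, and $\rho(y)^2/(2m)\le2\sigma(y)^2/M$. This gives (21). ◇

**Corollary 1** *Suppose that Assumption 1(i) and (iii) hold, that $0<\alpha<\alpha'<1$, and that gradient calls satisfy $\|g-\nabla f(x)\|\le\alpha\|\nabla f(x)\|$. Set*

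$$s=\frac{\alpha\|g\|}{1+\alpha},\qquad\Gamma=\frac{1+\alpha}{1-\alpha},\qquad\varepsilon=\min\Big\{1,\frac{\alpha'}\alpha-1\Big\}.\tag{25}$$

*Then Theorem 1 applies, and $F$ satisfies (2). The functions $F$ and $f$ have the same stationary points, the same values at these points, the same infimum, and the same local and global minimizers. If $f$ is bounded below, then*

$$|F-f|\le\tfrac1{200}(f-\inf f).\tag{26}$$

*The accuracy requested of the values at the query $x$ satisfies $\delta\ge\varepsilon\alpha^2\|\nabla f(x)\|^2/(64\Gamma^2M)$.*

**Proof.** The function $\sigma=\alpha\|\nabla f\|$ is $L$-Lipschitz. Since $\|g\|$ lies between $(1-\alpha)\|\nabla f(x)\|$ and $(1+\alpha)\|\nabla f(x)\|$, we obtain (3) and the bound on $\delta$. Now (21) gives (2), as well as

$$|F-f|\le\|\nabla f\|^2/(400L).\tag{27}$$

So the stationary points coincide, and $F=f$ at these points.

Let $y^+=y-\nabla f(y)/L$. Then $f(y^+)\le f(y)-\|\nabla f(y)\|^2/(2L)$ and $\|\nabla f(y^+)\|\le2\|\nabla f(y)\|$. Together with (27), these inequalities give (26) and

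$$f(y^+)\le F(y),\qquad F(y^+)\le f(y).$$

Hence the infima agree, and so do the global minimizers. If $y$ tends to a stationary point, then $y^+$ tends to the same point. Therefore the local minimizers agree as well. ◇

When the errors are small enough, the check in Steps 3 and 4 can be omitted, and no estimate $s$ is needed.

**Theorem 2** *Suppose that Assumption 1(i) holds, that $\sigma\ge0$ is $(L/20)$-Lipschitz, and that a single evaluation at each query $x$ returns $(c,g)$ with*

$$\|g-\nabla f(x)\|^2+100L\,|c-f(x)|\le\sigma(x)^2.$$

*Let $M=50L$, and answer each query with the jet $J$ of Lemma 2. Then all the answers are exact values and gradients of one function $F$ with $M$-Lipschitz gradient, such that $\|\nabla F-\nabla f\|\le21\sigma$ and $|F-f|\le5\sigma^2/L$ on $V$.*

**Proof.** We repeat the induction with $\rho=20\sigma$, $\lambda=L$ and $m=49L$, again writing $\sigma$ for $\sigma(x)$. Since $S(J_0)\le\sigma$, Lemma 3(b) gives $\zeta\le4.11\sigma^2/L$. Lemma 2(c) then gives $\|d\|\le1.5\sigma/L$. Hence

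$$S(J')^2\le(2.5\sigma)^2+\sigma^2+98L\big(\sigma\|d\|+\tfrac L2\|d\|^2\big)\le265\sigma^2.$$

It follows that $(1+\frac3{49})S(J')\le18.5\sigma\le\rho(x+d)$. Thus $J'$ is admissible, and so is $J$. Lemma 4 completes the proof. ◇

**Remark 1** We count evaluations of $f$ and $\nabla f$ only. Step 2 requires neither. It is a convex problem in a space of dimension at most $2(t-1)$, which we assume to be solved exactly. By Lemma 2(c), data that are already compatible with the past are returned unchanged. ◇

**Remark 2** Theorem 1 also covers minimization over a nonempty closed convex set with projection $\Pi$. The stationary points are then the zeros of the $3L$-Lipschitz map $R_f(x)=L\big(x-\Pi(x-\nabla f(x)/L)\big)$.

Suppose that the gradient error is at most $\alpha\|R_f(x)\|$. Take $\sigma=\alpha\|R_f\|$ and use $3L$ as the constant in Assumption 1. In (25), replace $\|g\|$ by $L\|x-\Pi(x-g/L)\|$. Since $\Pi$ is nonexpansive, (3) holds, and (21) gives $\|R_F-R_f\|\le\alpha'\|R_f\|$. So the two constrained problems have the same stationary points. ◇

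## 3 A Master Algorithm Model

We now return to the precision parameters $h$ and $N$.

**Assumption 2.**

(i) The function $f$ satisfies Assumption 1(i) and is bounded below.

(ii) For $h=h_0,h_0/2,\dots$, there are subspaces $V_h\subset V_{h/2}\subset V$. For $x\in V_h$ and $N\ge1$, one can compute $f_{h,N}(x)\in\mathbb R$, $g_{h,N}(x)\in V_h$, $\Delta_h(x)>0$ and $\varphi_{h,N}(x)\ge0$ such that

$$\max\{|f_{h,N}(x)-f(x)|,\ \|g_{h,N}(x)-\nabla f(x)\|\}\le E_{h,N}(x):=\Delta_h(x)+\varphi_{h,N}(x).\tag{28}$$

(iii) For each such $x$, $\Delta_h(x)\to0$ as $h\to0$, and $\varphi_{h,N}(x)\to0$ as $N\to\infty$ with $h$ fixed. ◇

To *refine* $(h,N)$ at $x$ will mean to double $N$ if $\varphi_{h,N}(x)>\Delta_h(x)$, and to halve $h$ otherwise.

Let $\mathcal A$ be a deterministic algorithm that sees its objective only through values and gradients at queries $x_1,x_2,\dots$, line search trials included. We assume that $x_1\in V_{h_0}$, and that each query lies in the span of $x_1$ and the gradients received so far. This is the case for gradient and conjugate gradient methods, and for the usual quasi-Newton methods started from a multiple of the identity.

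**Master Algorithm Model:** Solves $(\mathbf P)$.

**Parameters.** $0<\alpha<\alpha'<1$; $\Gamma$ and $\varepsilon$ as in (25); $M=800\,\Gamma^2L/\varepsilon$.

**Data.** The algorithm $\mathcal A$, which is given $M$ if it requires a Lipschitz constant.

**Step 0.** Set $t=1$, $h=h_0$, $N=1$.

**Step 1.** Obtain $x_t$ from $\mathcal A$, or stop if $\mathcal A$ stops.

**Step 2.** Refine $(h,N)$ at $x_t$ until

$$E_{h,N}(x_t)\le\frac\alpha{1+\alpha}\|g_{h,N}(x_t)\|.\tag{29}$$

**Step 3.** Run Steps 1–4 of the Correction Algorithm Model with $g=g_{h,N}(x_t)$ and $s$ as in (25). For a value call at $y$, refine a copy $(h',N')$ of $(h,N)$ at $y$ until $E_{h',N'}(y)\le\delta$, and return $f_{h',N'}(y)$.

**Step 4.** Pass $(c_t,p_t)$ to $\mathcal A$, replace $t$ by $t+1$, and go to **Step 1**. ◇

**Theorem 3** *Suppose that Assumption 2 holds. Each query is answered after finitely many refinements, unless it is a stationary point of $f$, in which case the run remains at that query. Up to such an event, the run of $\mathcal A$ is identical to its run with exact data on a function $F$ that has an $M$-Lipschitz gradient and the properties in Corollary 1. In particular:*

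(a) *Suppose that, for every function that is bounded below and has an $M$-Lipschitz gradient, $\mathcal A$ either queries a stationary point or drives the gradient to zero along a subsequence of its queries. Then the Master Algorithm Model does the same for $f$.*

(b) *Suppose that, for every such function whose value at $x_1$ exceeds its infimum by at most $B$, one of the first $T(M,B,\omega)$ queries of $\mathcal A$ has gradient norm at most $\omega$. Then $\|\nabla f(x_t)\|\le\omega$ for some*

$$t\le T\big(M,\ 2(f(x_1)-\inf f),\ (1-\alpha')\omega\big).\tag{30}$$

**Proof.** By Lemma 2(d) and induction, all queries, slopes and points $x_t+d$ lie in the current space $V_h$. So (28) applies to them.

Under repeated refinement at a fixed point, $h$ is halved infinitely often, and just before each halving $E_{h,N}\le2\Delta_h$. Hence (29) is eventually satisfied if $\nabla f(x_t)\ne0$. When it is,

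$$0<E_{h,N}(x_t)\le\alpha\big(\|g\|-E_{h,N}(x_t)\big)\le\alpha\|\nabla f(x_t)\|.$$

This shows that (29) never holds at a stationary point, and that elsewhere it yields the relative error bound of Corollary 1. It also shows that $\delta>0$, so every value call terminates.

Corollary 1 now supplies $F$. Since $\mathcal A$ is deterministic and receives the exact data of $F$, it makes the queries that it would make on $F$. Parts (a) and (b) follow from $\inf F=\inf f$, from (26), and from the inequality $(1-\alpha')\|\nabla f\|\le\|\nabla F\|$. ◇

**Remark 3** The function $F$ depends on the run. This does not matter for a guarantee that holds for every function in the class. For a randomized algorithm, however, the argument transfers only those guarantees that hold for every realization of its random choices. ◇

**Remark 4** The error bounds in [12] may contain unknown constants, whereas we need $L$ and computable bounds. In exchange, $\mathcal A$ need not decrease the cost at each step, may use its whole history, and is never restarted. ◇

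## 4 A Two-Point Boundary Value Control Problem

We consider the first example of [12], with a cost that may be nonconvex. Let $\psi\ge0$ have a $k$-Lipschitz derivative, with $k>0$ and $\psi(0)=0$. Examples are $\psi(r)=r^2$ and $\psi(r)=\log(1+r^2)$. Given $u_d\in L^2(0,2)$, the problem is

$$\min_{v\in L^2(0,1)}f(v)=\int_0^2\psi(u-u_d),\qquad-u''=v\ \text{ in }(0,2),\quad u(0)=u(2)=0,\tag{31}$$

where $v$ is extended by zero. All norms below are $L^2$ norms, and integrals are assumed to be evaluated exactly.

### 4.1 Verification of the Hypotheses

Let $K$ be the solution operator of the differential equation on $L^2(0,2)$. Then $\|K\|=4/\pi^2\le1$, and $\nabla f(v)$ is the restriction of $K\psi'(Kv-u_d)$ to $(0,1)$. So Assumption 2(i) holds with $L=k$.

For $h=1,\frac12,\dots$, let $X_h\subset H_0^1(0,2)$ consist of the continuous piecewise linear functions on the uniform mesh of size $h$. Let $V_h$ consist of their restrictions to $(0,1)$. The Galerkin operator $K_h$ satisfies $\|K_h\|\le1$. Since $K_hw$ interpolates $Kw$ at the nodes, we also have $\|K-K_h\|\le h^2/\pi^2\le h^2$.

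Let $\tilde u\in X_h$ result from $N$ Gauss-Seidel iterations, started at zero, for the right side $v$. Let $\tilde p$ result in the same way from the right side $\psi'(\tilde u-u_d)$. Set

$$f_{h,N}(v)=\int_0^2\psi(\tilde u-u_d),\qquad g_{h,N}(v)=\tilde p|_{(0,1)}.$$

Define the residual $r_u\in X_h$ by $\int r_uw=\int vw-\int\tilde u'w'$ for all $w\in X_h$, and define $r_p$ likewise. The algebraic errors are then $K_hr_u$ and $K_hr_p$. With $R=1+\|v\|+\|u_d\|$, we have

$$\|Kv-\tilde u\|\le Rh^2+\|r_u\|,\qquad\|\psi'(Kv-u_d)\|\le kR.$$

It follows that

$$\begin{aligned}\|g_{h,N}(v)-\nabla f(v)\|&\le kRh^2+k\|Kv-\tilde u\|+\|r_p\|,\\ |f_{h,N}(v)-f(v)|&\le kR\|Kv-\tilde u\|+\tfrac k2\|Kv-\tilde u\|^2.\end{aligned}$$

Hence (28) holds with

$$\Delta_h(v)=2kR^2h^2,\qquad\varphi_{h,N}(v)=k(R+\|r_u\|)\|r_u\|+\|r_p\|.\tag{32}$$

For fixed $h$, the Gauss-Seidel method converges uniformly over bounded sets of right sides. So both residuals tend to zero as $N\to\infty$, and Assumption 2 is satisfied.

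### 4.2 Implementation of the Master Algorithm Model

As an illustration, let $\mathcal A$ be the Fletcher-Reeves method with a strong Wolfe line search whose curvature parameter is less than $\frac12$. Al-Baali's argument [1] does not involve the dimension. For a function that is bounded below and has a Lipschitz gradient, it shows that the method either reaches a stationary point or produces gradients whose norms have limit inferior zero.

By Theorem 3(a), the same is true for problem (31), with search directions carried across all changes of $h$ and $N$. The Gauss-Seidel iterations are never stored or differentiated. Because (32) involves only residuals, any convergent stationary linear iteration can replace them, including a convergent Schwarz method.

## 5 Limits of Online Correction

By a *procedure* we mean any deterministic rule that answers each query with a jet after finitely many calls, made at points of its choice. The first result uses the classical device of an unexplored direction [11].

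**Proposition 1** *Let $V$ be infinite dimensional, let value calls be exact, and let gradient calls have relative error at most $\alpha$.*

(a) *If $0<\alpha<1$, no procedure guarantees (2) with $\alpha'<\alpha$, even for linear $f$.*

(b) *If $0<\alpha<1$, no procedure guarantees, for all convex $f$ with $L$-Lipschitz gradient and a unique minimizer, that its answers are those of a differentiable convex $F$ with the same minimizers.*

(c) *If $\alpha=1$, no procedure guarantees that $F$ and $f$ have the same stationary points.*

**Proof.** Fix a unit vector $g$ and query the origin. Reply to every gradient call with $g$, and to every value call at $y$ with $\langle g,y\rangle$. Let $p$ be the slope returned by the procedure. Let $Y$ be the finite set consisting of the origin and the points called.

Choose a unit vector $w$ orthogonal to $g$, $p$ and $Y$, and set $G=g+\alpha(1-\alpha^2)^{-1/2}w$. Then $\|G-g\|=\alpha\|G\|$. So the replies are valid for any $f$ that agrees to first order with $\langle G,\cdot\rangle$ on $Y$.

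*(a)* Take $f=\langle G,\cdot\rangle$. Then $\|p-G\|\ge|\langle p-G,w\rangle|=\alpha\|G\|$.

*(b)* Choose $\gamma$ so large that $z=p-\gamma w$ satisfies $\langle G,z\rangle<0$. For large $n$, the point $nz$ is the unique minimizer of $\langle G,\cdot\rangle$ on the convex hull $C$ of $Y\cup\{nz\}$. Let

$$f=\langle G,\cdot\rangle+\tfrac L2\operatorname{dist}(\cdot,C)^2.$$

This function is convex, has an $L$-Lipschitz gradient, and fits the replies. Its unique minimizer is $y^*=nz-G/L$.

Let $F$ be convex with $\nabla F(0)=p$. If $p=0$, then the origin minimizes $F$ but not $f$. If $p\ne0$, then $\langle p,y^*\rangle=n\|p\|^2-\langle p,G\rangle/L>0$ for large $n$, and so $F(y^*)>F(0)$.

*(c)* Query the origin and reply to every call with zero. This is valid for $f=0$, so the slope returned must be zero. It is also valid for $f=\langle w,\cdot\rangle$, where $w$ is a unit vector orthogonal to the points called. This function has no stationary point. ◇

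Next we show that the accuracy required of the values in Corollary 1 has the right order.

**Proposition 2** *Let $V=\mathbb R$ and $0<\alpha'<1$. Suppose that gradient calls are exact, and that a value call at $y$ may be in error by $\beta f'(y)^2/L$, where $\beta=16(2n+1)^2/(1-\alpha')^2$. Then no procedure that makes at most $n$ calls per query guarantees (2) for all $f$ with $L$-Lipschitz derivative.*

**Proof.** Query the points $0$ and $\ell=8(2n+1)^2/((1-\alpha')L)$, and reply with the data of $f_0(y)=y$. Some open subinterval of $(0,\ell)$ of length $\ell/(2n+1)$ contains no point called.

Define $f_1$ by $f_1(0)=0$ and by adding to $f_0'$ a nonnegative tent function, with slopes $\pm L$, supported on this subinterval. The tent has area $\beta/L=2\ell/(1-\alpha')$. Hence the replies are valid for $f_1$ as well.

Integrating (2) for $f_0$ gives $c_2-c_1\le(1+\alpha')\ell<2\ell$. Integrating it for $f_1$ gives $c_2-c_1\ge(1-\alpha')(\ell+\beta/L)>2\ell$. This is a contradiction. ◇

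Finally, bounds such as (21) cannot be obtained in all dimensions without memory. Call a procedure *memoryless* if its calls and its answer for a query depend only on that query and on the replies received for it. A related obstruction to the smoothing of nonsmooth functions is proved in [9].

**Proposition 3** *Let $L=1$ and $\sigma\equiv1$, and let value calls have a fixed accuracy $\delta>0$. Given $n$ and $B\ge1$, let $V=\mathbb R^k$ with $k$ sufficiently large. Then no memoryless procedure that makes at most $n$ calls per query guarantees that its answers are those of a continuously differentiable $F$ with $|F-f|\le B$ and $\|\nabla F-\nabla f\|\le B$.*

**Proof.** Let $A=2B$ and $f_j(y)=A\cos(y_j/A)$ for $1\le j\le k$. Reply to gradient calls with $g=0$, $s=1$. Reply to value calls with the nearest multiple of $\delta$. Each call then has at most $Q=2A/\delta+3$ possible replies.

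Query a dense sequence, and let $F_j$ be the function guaranteed for $f_j$. At any query $y$, the vectors $\nabla F_j(y)$ take at most $Q^n$ distinct values, each of norm at most $B+1$. Hence

$$\sum_{j=1}^k(\partial_jF_j(y))^2\le Q^n(B+1)^2,\tag{33}$$

and by continuity this holds for all $y$.

Along each segment crossing the cube $[0,\pi A]^k$ in the $j$-th coordinate direction, $F_j$ decreases by at least $2A-2B=A$. So the mean of $(\partial_jF_j)^2$ over the cube is at least $1/\pi^2$. Averaging (33) gives $k\le\pi^2Q^n(B+1)^2$, which fails for large $k$. ◇

## 6 Conclusion

Pironneau and Polak showed that, for descent methods, mesh refinement removes the need for exact gradients of the discretized problem. Given a Lipschitz gradient and computable error bounds, the same holds for any deterministic first-order method of the kind considered in Section 3 whose guarantees rest on smoothness and boundedness below. Gradients of any fixed relative error below one, together with values accurate to second order in the gradient norm, can be presented to the method as the exact data of one problem with the same solutions. The relative error increases by as little as one wishes.

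The price is a larger Lipschitz constant, a bounded number of extra function evaluations per query, and convex subproblems whose size grows with the number of past answers. We have not optimized the constants or tested the procedure numerically. We do not know whether a single value call per query, which suffices for small errors by Theorem 2, suffices for every $\alpha<1$.
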